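# Convergence rates for Markov chain Monte Carlo in conditionally Gaussian state space models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Convergence rates are obtained for the sampler of Carter & Kohn (1996), which updates the indicators of a conditionally Gaussian state space model singly, with the states integrated out. With proper conjugate priors it is geometrically ergodic whenever it is irreducible. The main result controls the dependence on the sample size $n$, for uniformly nondegenerate models with prior transition probabilities bounded away from zero. Suppose that the indicators affect only the error variances and that one mixture component dominates the others. Then, for fixed variance parameters, each sweep contracts relative entropy by a factor depending on neither $n$ nor the data, so $O(\log n)$ sweeps suffice for data of polynomial size. The same order holds for general switching coefficients when the data are bounded. With unknown variances, $O(n\log n)$ operations suffice, given a fourth moment bound and a warm-up at an estimate around which the posterior concentrates at rate $n^{-1/2}$. An example shows that the order $\log n$ is attained, and that without a dominating component, data generated by the model can force a power of $n$ sweeps.

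*Some key words:* Geometric ergodicity; Gibbs sampler; Mixing time; Mixture of normals; Outlier; Relative entropy.

## 1. INTRODUCTION

Carter & Kohn (1996) showed how to update all the indicators of a conditionally Gaussian model in $O(n)$ operations without conditioning on the states. Their Lemma 2·1 characterises when the sampler converges, but gives no rate. The recursions have since been extended: Gerlach, Carter & Kohn (2000), Doucet & Andrieu (2001), Creal, Medeiros & Sarlo (2026). With known parameters the chain is finite, so convergence is geometric, but this leaves open the possibility that the number of sweeps grows exponentially with $n$. We know of no earlier polynomial bound for this sampler. We give conditions under which the number is logarithmic. They do not require the indicators to be weakly dependent or well determined by the data.

The closest results concern other samplers or models. Awadelkarim et al. (2026) prove geometric ergodicity when continuous mixing variables are generated given the states, with the parameters fixed. Karjalainen et al. (2023) obtain $O(\log n)$ mixing for a conditional particle filter, assuming transition and observation densities bounded above and below; Gaussian models do not satisfy this. Blanca & Rafid (2026) deduce entropy contraction for a systematic scan from approximate tensorisation of entropy, provided that conditional probabilities are bounded below and each update commutes with all but a bounded number of others. Here all pairs of indicators may interact, conditional probabilities may be arbitrarily small, and tensorisation must itself be proved. Our uniformity in the data is analogous to the uniformity in an external field established for continuous spins by Zegarlinski (1996) and Menz & Nittka (2014). Starting near an estimate of the parameters follows Ascolani & Zanella (2024), whose latent variables are conditionally independent.

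The results are stated in § 2. Spline regression is treated in § 3, and series with occasional shocks in § 4, which also contains the lower bounds. The main theorem is proved in § 5, using two entropy inequalities from Appendix 1. Unknown variances are dealt with in Appendix 2.

## 2. MODEL, ASSUMPTIONS AND CONVERGENCE RESULTS

Consider scalar observations $y_i$ and $m\times1$ states $x_i$ satisfying

$$y_i=h_i'x_i+\gamma_ie_i,\qquad x_i=F_ix_{i-1}+\Gamma_iu_i,\tag{2·1}$$

with independent errors $e_i\sim N(0,\sigma^2)$ and $u_i\sim N(0,\tau^2I)$. The coefficients at time $i$ are functions of an indicator $K_i$ in a finite set $\mathscr S$. Write $Y$, $X$, $K$ and $G$ for the vectors of all $y_i$, $x_i$, $K_i$ and $h_i'x_i$, and let $\theta:=(\sigma^2,\tau^2)$.

*Assumption* 1. Under the prior, $K$ is a Markov chain, $\sigma^2$ and $\tau^2$ have proper inverse gamma distributions, and the three are independent.

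*Assumption* 2. The initial state is $x_1=\bar x+\Gamma_1u_1$, with $\bar x$ known.

*Assumption* 3. The matrix $\operatorname{var}(Y\mid K,\theta)$ is nonsingular whenever $p(K)>0$.

These are the assumptions of Carter & Kohn, in proper conjugate form. The next two schemes are also theirs.

*Sampling Scheme* 2·1. Draw in turn from:

(i) $p(\tau^2\mid G,K)$;

(ii) $p(K_i\mid Y,K_j,j\ne i,\theta)$, for $i=1,\ldots,n$;

(iii) $p(X\mid Y,K,\theta)$;

(iv) $p(\sigma^2\mid Y,G,K)$.

*Sampling Scheme K.* Draw in turn from the prior conditionals $p(K_i\mid K_j,j\neq i)$.

THEOREM 2·1. *Under Assumptions* 1–3, *Sampling Scheme* 2·1 *is geometrically ergodic if and only if Sampling Scheme K is irreducible.*

*Proof.* See Appendix 2. □

Bounds in $n$ need a uniform form of Assumption 3. Write the state equations as $0=x_i-F_ix_{i-1}-\Gamma_iu_i$ and $\bar x=x_1-\Gamma_1u_1$, and stack them with the observation equations as

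$$z=H_KX+\text{error}.$$

The vector $z$ consists of $Y$, $\bar x$ and zeros. The error has block diagonal covariance matrix $\Sigma_K$, with blocks $\sigma^2\gamma_i^2$ and $\tau^2\Gamma_i\Gamma_i'$, which may be singular. If $H_K=H$ does not depend on $K$, then $z$ may be replaced everywhere below by $z-HX_0$, for any $X_0$; see § 5·1. Vertical bars denote Euclidean length.

*Assumption* 4. There is a $c_0>0$ such that the coefficients in (2·1) have norm at most $1/c_0$, the initial and transition probabilities of $K$ are at least $c_0$, and, for all $K$ and $\theta=(1,1)$,

$$|H_KX|\ge c_0|X|\ \text{ for all }X,\qquad \lambda'\Sigma_K\lambda\ge c_0|\lambda|^2\ \text{ whenever }H_K'\lambda=0 .$$

Sections 3 and 4 verify this in two classes of models. We also use one of the following conditions.

*Condition* A. The $h_i$ and $F_i$ do not depend on $K$. For each $i$, some value of $K_i$, denoted by $*$, maximises $\gamma_i^2$ and is at least as large as every other value in the nonnegative definite ordering of $\Gamma_i\Gamma_i'$.

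*Condition* B. The data satisfy $\max_j|z_j|\le R$, for a fixed $R$.

Condition A does not restrict the data, and Condition B lets all coefficients switch. When Condition A is not assumed, $*$ is any fixed value.

Fix a compact rectangle $\Theta\subset(0,\infty)^2$. The positive constants $c$, $C$ and $\rho<1$ depend only on $m$, $|\mathscr S|$, $c_0$, $\Theta$ and, under Condition B, $R$. The values of $c$ and $C$ may change from line to line. Let $D(\mu\|\pi)$ denote relative entropy. Distance between distributions means total variation distance, and step (ii) is called a sweep.

THEOREM 2·2. *Suppose that Assumptions* 1–4 *and either Condition* A *or Condition* B *hold. Fix $\theta\in\Theta$, let $\pi=p(K\mid Y,\theta)$, and let $S$ be the transition matrix of a sweep. Then, for every distribution $\mu$,*

$$D(\mu S\|\pi)\le(1-c)D(\mu\|\pi).\tag{2·2}$$

*For $\varepsilon\le\frac12$, the distance from $\pi$ is at most $\varepsilon$ after $C\log\{(n+|z|^2)/\varepsilon\}$ sweeps from any starting value, and after $C\log(n/\varepsilon)$ sweeps from $(*,\ldots,*)$. Under Condition* A *the constants do not depend on the data.*

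*Proof.* See § 5. □

For unknown $\theta$, let $\hat\theta$ be an estimate, and define

$$B_M:=\{\theta:|\theta-\hat\theta|\le Mn^{-1/2}\},\qquad \eta(M):=\operatorname{pr}(\theta\notin B_M\mid Y).$$

THEOREM 2·3. *Under the assumptions of Theorem* 2·2, *suppose that $\sum_jz_j^4\le M_0n$ and $\eta(M_0)\le\frac12$, and let $C$ depend also on $M_0$. From any $K$, make $C\log n$ sweeps with $\theta=\hat\theta$, followed by steps* (iii) *and* (iv). *Then run $t+1$ iterations of Sampling Scheme* 2·1. *For all $L>1$ and $M\ge M_0$ with $B_M\subset\Theta$, the distance of the output from $p(X,K,\theta\mid Y)$ is at most*

$$\frac1n+\frac C{\log L}+L\{e^{-c_Mt}+2\eta(M)\}^{1/2},\tag{2·3}$$

*where $c_M>0$ depends only on $M$ and the quantities determining $C$.*

*Proof.* See Appendix 2. □

*Remark* 2·1. Suppose also that $\hat\theta$ stays in a compact subset of the interior of $\Theta$, and that the posterior distributions of $n^{1/2}(\theta-\hat\theta)$ are tight. Choosing $L$, then $M$, then $t$ makes (2·3) arbitrarily small for large $n$. The number of iterations after the warm-up is then bounded, and the total cost is $O(n\log n)$.

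*Remark* 2·2. The constants produced by the proofs are too large to serve as numerical run lengths. Assumption 4 also excludes the change point model of Gordon & Smith (1990), which combines unit roots with zero state variances. No bound in $n$ is claimed for that model.

## 3. ROBUST SPLINE REGRESSION WITH JUMPS

The regression model of Carter & Kohn (1996, § 3) has independent indicators $K_i=(K_{1i},K_{2i})$ with components at least one. It takes $h_i=(1,0)'$, $\gamma_i^2=K_{1i}$ and

$$F_i=\begin{pmatrix}1&\delta_i\\0&1\end{pmatrix},\qquad \Gamma_i\Gamma_i'=K_{2i}\begin{pmatrix}\delta_i^3/3&\delta_i^2/2\\ \delta_i^2/2&\delta_i\end{pmatrix}.$$

We use proper priors as in § 2, and suppose that $n\ge2$ and that the spacings $\delta_i$ are bounded above and away from zero. Then $\Sigma_K\ge cI$. Each element of $X$ is a linear combination, with bounded coefficients, of a bounded number of nearby elements of $HX$. Hence Assumption 4 holds.

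Their prior forbids a simultaneous outlier and jump, so it has no dominating component. Theorem 2·2 applies to it through Condition B when $z-HX_0$ is bounded for some $X_0$. If the additional value $(K_{1i},K_{2i})=(10^2,10^6)$ is given any fixed positive probability, then Condition A holds and (2·2) is valid for all data.

For this enlarged prior, the hypotheses of Theorem 2·3 can be verified. Take $\delta_i=1$ and generate $\theta$ and the data from the model. Given $\theta$, the differences $v_i=y_i-2y_{i-1}+y_{i-2}$ are stationary and 2-dependent, with all moments finite, and

$$E(v_iv_{i-2})=\sigma^2E(K_{1i}),\qquad E(v_i^2)=6\sigma^2E(K_{1i})+\tfrac23\tau^2E(K_{2i}).$$

Solving the sample versions gives $\hat\theta$ with $n^{1/2}(\hat\theta-\theta)$ bounded in probability. Since $E\{\eta(M)\}=\operatorname{pr}(\theta\notin B_M)$, Markov's inequality shows that $\eta(M)$ is small with high probability for large $M$. Taking $X_0$ to be the true states makes $n^{-1}\sum z_j^4$ bounded in probability. Thus, for each $\varepsilon>0$ and all large $n$, the sampler comes within $\varepsilon$ of the full posterior in $O(n\log n)$ operations, except on a set of data of probability at most $\varepsilon$.

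## 4. TIME SERIES WITH OCCASIONAL SHOCKS

### 4·1. *Stable models*

Suppose that the coefficients and prior probabilities are bounded as in Assumption 4, that $\gamma_i^2\ge c$, and that $\|F_j\cdots F_{i+1}\|$ decays geometrically in $j-i$, uniformly in $K$. The state rows of $H_K$ then form a matrix with bounded inverse, so $|H_KX|\ge c|X|$. Moreover, if $H_K'\lambda=0$, the length of the state part of $\lambda$ is at most $C$ times that of its observation part. Assumption 4 follows.

The $\Gamma_i$ may vanish for some indicator values. This class therefore includes models in which generating $K$ given $X$ produces a reducible chain.

### 4·2. *Sharpness of the results*

Let $\mathscr S=\{1,2\}$, with independent uniform indicators. Take $m=2$, $\bar x=0$, $\sigma=\tau=\gamma_i=1$, and $n$ divisible by three. With $\iota_k$ the $k$th unit vector, repeat the following coefficients with period three:

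$$(F_i,\Gamma_i,h_i)=(0,\iota_{K_i},0),\quad(I,\iota_{K_i},\iota_1),\quad(I,0,\iota_2).\tag{4·1}$$

Each shock strikes one coordinate but never both. Assumption 4 holds by § 4·1.

PROPOSITION 4·1. *Let the variances be fixed.*

(i) *Under Assumptions* 1–4 *alone, with $R=\max|z_j|$, distance $\varepsilon\le\frac12$ is reached in $n^4e^{C(1+R^2)}\log(1/\varepsilon)$ sweeps, where $C$ does not depend on $R$.*

(ii) *In* (4·1) *with $Y=0$, some starting value needs at least $c\log n$ sweeps to reach distance $\frac14$, for large $n$.*

(iii) *Let $\alpha<\frac13$ and generate $Y$ from* (4·1). *With probability tending to one, some starting value needs more than $n^\alpha$ sweeps to reach distance $\frac14$.*

*Proof.* Part (i) is proved in § 5·5. In (4·1) different periods evolve independently. The likelihood for the first period is proportional to

$$\tfrac12e^{-(y_2^2+y_3^2)/4}\quad(K_1\ne K_2),\qquad 3^{-1/2}e^{-y_2^2/6-y_3^2/2}\quad(K_1=K_2=1),$$

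with $y_2$ and $y_3$ interchanged for $K_1=K_2=2$.

For (ii), recode the indicators as $\pm1$ and start them at $+1$. After $t$ sweeps the second indicator of each period has mean $r^{2t}$, where $r=(2-\sqrt3)/(2+\sqrt3)$. Its posterior mean is zero. Chebyshev's inequality, applied to the sum of these indicators, shows that the distance tends to one if $nr^{4t}\to\infty$.

For (iii), take $\alpha<\alpha'<\frac13$ and $R^2=6\alpha'\log n$. The event $y_2,y_3\in[R,R+1]$ has probability at least $n^{-3\alpha'+o(1)}$, so its counterpart occurs in some period with probability tending to one. In that period a sweep leaves $(K_1,K_2)=(1,2)$ with probability at most $e^{-R^2/6+O(R)}=n^{-\alpha'+o(1)}$. By symmetry this value has posterior probability at most $\frac12$. Starting every period there proves (iii). □

Adding a third indicator value, with $\Gamma_i\Gamma_i'=I$ at the first two times of each period, restores Condition A. For data from the model, this reduces the number of sweeps from a power of $n$ to $O(\log n)$.

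## 5. THE POSTERIOR DISTRIBUTION OF THE INDICATOR VARIABLES

### 5·1. *A banded form of the likelihood*

Throughout § 5, Assumptions 1–4 hold and $\theta\in\Theta$ is fixed. Let

$$\Omega_K:=\begin{pmatrix}\Sigma_K&H_K\\H_K'&0\end{pmatrix},\quad P_K:=\Omega_K^{-1},\quad w_K:=P_K\begin{pmatrix}z\\0\end{pmatrix},\quad Q(K):=(z',0)w_K .$$

LEMMA 5·1. *The inverse $P_K$ exists and its upper left block is nonnegative definite. Its submatrix for times $i$ and $j$ has norm at most $C\rho^{|i-j|}$, and*

$$p(Y\mid K,\theta)=(2\pi)^{-n/2}|\det\Omega_K|^{-1/2}e^{-Q(K)/2}.\tag{5·1}$$

*Proof.* Omit the subscript $K$, and suppose that $\Sigma\lambda+HX=a$ and $H'\lambda=b$. Put $\lambda_1=H(H'H)^{-1}b$ and $\lambda_0=\lambda-\lambda_1$. Then $H'\lambda_0=0$, so

$$c|\lambda_0|^2\le\lambda_0'\Sigma\lambda_0=\lambda_0'(a-\Sigma\lambda_1).$$

Together with $c|X|\le|a-\Sigma\lambda|$, this gives $|\lambda|+|X|\le C(|a|+|b|)$. Thus $\|P\|\le C$. If $b=0$, then $a'\lambda=\lambda'\Sigma\lambda\ge0$, proving nonnegative definiteness.

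Ordered by time, $\Omega$ is block tridiagonal. For a constant $C_1\ge\|\Omega\|$,

$$P=C_1^{-2}\Omega\sum_{k\ge0}(I-C_1^{-2}\Omega^2)^k.$$

The $k$th term is geometrically small and has block bandwidth $2k+1$. This gives the decay; compare Demko, Moss & Smith (1984).

For nonsingular $\Sigma$, (5·1) follows by integrating the normal density of $z-HX$ over $X$. The general case follows by adding a multiple of $I$ to $\Sigma$ and letting it tend to zero. □

Since $\Omega_K(0,X_0')'=((H_KX_0)',0)'$, replacing $z$ by $z-H_KX_0$ leaves $Q(K)$ unchanged. This justifies the replacement allowed in § 2.

### 5·2. *Local bounds*

Take a set $\mathscr I$ of $N$ indices and fix the remaining indicators arbitrarily. In §§ 5·2 and 5·3, $K$ denotes the indicators in $\mathscr I$, $\pi$ is their conditional posterior, and $\psi:=\log\pi$. All bounds are uniform in the fixed values.

Let $K^J$ be $K$ with the indicators in $J$ reset to $*$, and let $K[J]:=K^{\mathscr I\setminus J}$. The configuration $K^{\mathscr I}$ is written $*$. The matrix $W_i:=\Omega_{K^i}-\Omega_K$ is symmetric and bounded, depends only on $K_i$, and involves only times $i-1$ and $i$. Define

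$$b_i(K_i):=|W_iw_*|,\qquad \beta(K):=\max_{i\in\mathscr I}b_i(K_i),\qquad s_i(K):=-\log\pi(K_i\mid K_j,j\ne i).$$

As $b_i(*)=0$, resetting indicators cannot increase $\beta$. The next lemma shows that $\beta$ controls the interactions, and that a large $\beta$ is improbable.

LEMMA 5·2. (i) *For disjoint $J,J'\subset\mathscr I$,*

$$|\psi(K)-\psi(K^J)-\psi(K^{J'})+\psi(K^{J\cup J'})|\le C\{1+\beta(K)^2\}\sum_{i\in J,\,j\in J'}\rho^{|i-j|}.\tag{5·2}$$

*If $\max|z_j|\le R$, then $\beta(K)\le CR$ and $|\psi(K)-\psi(K^i)|\le C(1+R^2)$. The constants in this part do not depend on $R$.*

(ii) *Under Condition* A *or* B, *there is a constant $\delta>0$ such that*

$$\pi(K_i=*\mid K_j,j\neq i)\ge\delta.\tag{5·3}$$

*Moreover, if $i\in\mathscr I\setminus J$ is at distance $d$ from $J\subset\mathscr I$, then*

$$b_i(K_i)\le C\Big\{1+\max_{j\in\mathscr I\setminus J}s_j(K)^{1/2}+\rho^d\beta(K[J])\Big\},\tag{5·4}$$

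*the last term being zero for empty $J$.*

*Proof.* The formula for a difference of inverses gives

$$w_K-w_{K^J}=P_{K^J}\sum_{j\in J}W_jw_K=P_K\sum_{j\in J}W_jw_{K^J}.\tag{5·5}$$

Apply the second form to $K^J$ and $*$. By Lemma 5·1, every element of $w_{K^J}-w_*$ is at most $C\beta(K)$ in absolute value. Hence $|W_iw_{K^J}|\le C\beta(K)$ for all $i$ and $J$.

By telescoping, it suffices to prove (5·2) for $J=\{i\}$ and $J'=\{j\}$. We have $Q(K)-Q(K^i)=w_K'W_iw_{K^i}$. By (5·5), the second difference of $Q$ is

$$(W_jw_K)'P_{K^j}(W_iw_{K^i})+(W_iw_{K^j})'P_{K^{\{i,j\}}}(W_jw_{K^i}),$$

which is bounded by $C\rho^{|i-j|}\beta(K)^2$.

The ratio $\det\Omega_K/\det\Omega_{K^i}=\det(I-P_{K^i}W_i)$ reduces to a determinant of bounded order with bounded entries. So does its reciprocal, $\det(I+P_KW_i)$. Resetting $K_j$ changes $P_{K^i}$ by $-P_{K^i}W_jP_{K^{\{i,j\}}}$, and therefore changes the logarithm of the absolute ratio by at most $C\rho^{|i-j|}$. The log prior has bounded first differences, and its second difference vanishes for $|i-j|>1$. This proves (5·2). The rest of (i) follows because the elements of $w_K$ are bounded by $CR$.

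Under Condition B, (ii) follows from (i). Under Condition A, $W_i$ is nonnegative definite and confined to the upper left block. Thus (5·5) and Lemma 5·1 give

$$Q(K)-Q(K^i)=w_{K^i}'W_iw_{K^i}+(W_iw_{K^i})'P_K(W_iw_{K^i})\ge c|W_iw_{K^i}|^2 .$$

Since $W_iw_K=(I+W_iP_K)W_iw_{K^i}$, it follows that

$$\pi(K)/\pi(K^i)\le C\exp(-c|W_iw_K|^2).$$

This proves (5·3), and shows that $|W_iw_K|\le C\{1+s_i(K)^{1/2}\}$. Two applications of (5·5) give

$$w_*=w_K-P_{K[J]}\sum_{j\in\mathscr I\setminus J}W_jw_K-P_{K[J]}\sum_{j\in J}W_jw_* .$$

Multiplying by $W_i$ proves (5·4). □

From here until § 5·5, Condition A or B is assumed. By the definition of $s_j$,

$$\pi\{s_j(K)\ge t\mid K_l,l\ne j\}\le|\mathscr S|e^{-t}.\tag{5·6}$$

With (5·4), this gives $\pi\{\beta(K)\ge t\}\le CNe^{-ct^2}$. For a configuration $\xi$ on part of $\mathscr I$, define $\beta(\xi)$ by putting $*$ elsewhere. Its marginal probability then satisfies

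$$\beta(\xi)^2\le C\{1+\log N-\log\pi(\xi)\}.\tag{5·7}$$

### 5·3. *Separated groups of indicators*

For a positive matrix $T$ with a distinguished row and column $*$, let

$$\chi(\xi,\zeta):=\log\frac{T(\xi,\zeta)T(*,*)}{T(\xi,*)T(*,\zeta)}.$$

Let $\Delta(T)$ be the largest such log cross-ratio over all pairs of rows and columns, so that $\Delta(T)\le4\max|\chi|$. The contraction theorem of Birkhoff (1957) states that, for positive matrices,

$$\Delta(TU)\le\Delta(T)\tanh\{\Delta(U)/4\},\qquad \Delta(TU)\le\Delta(U)\tanh\{\Delta(T)/4\}.\tag{5·8}$$

LEMMA 5·3. *Let $\mathscr I$ consist of consecutive intervals $I_1,I_0,I_2$, with $|I_0|\ge N^{1/2}$. Let $T$ be the marginal distribution of the configurations $\xi$ on $I_1$ and $\zeta$ on $I_2$, and put $\beta=\max\{\beta(\xi),\beta(\zeta)\}$. If $N\ge C$, then*

$$|\chi(\xi,\zeta)|\le N^{-9}(1+\beta^2).$$

*Proof.* First consider any configurations $\xi,\zeta$ on opposite sides of a gap of $d$ indices, with all other indicators equal to $*$. Sum $\pi(\xi,\omega,\zeta)$ over a fixed set of configurations $\omega$ of the gap that contains $*$. By (5·3), the sum lies between $\pi(\xi,*,\zeta)$ and $\delta^{-d}\pi(\xi,*,\zeta)$. By (5·2), the matrix of these sums has

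$$|\chi(\xi,\zeta)|\le Cd+C\rho^d(1+\beta^2).\tag{5·9}$$

Taking the gap to be $I_0$ proves the lemma when $\beta\ge N^6$.

Suppose that $\beta<N^6$. Let $l=\lceil\log^2N\rceil$, and let $d$ be the least integer with $\rho^d\log^2N\le1$. Divide $\mathscr I$ into consecutive blocks

$$L_0,\ J_1,\ L_1,\ \ldots,\ J_q,\ L_q,\qquad q\ge N^{1/3}.$$

Each $J_k$ has length $d$, and $L_1,\ldots,L_{q-1}$ have length $l$. The end blocks $L_0$ and $L_q$ contain $I_1$ and $I_2$ respectively, together with at least $l$ indices of $I_0$ each.

Call a value of $K_i$, for $i\in I_0$, admissible if $b_i(K_i)\le N^7$ when $i$ is in an end block, and $b_i(K_i)\le\log N$ otherwise. Condition on any of the four pairs $(\xi,\zeta)$, $(\xi,*)$, $(*,\zeta)$, $(*,*)$. By (5·4) with $J=I_1\cup I_2$, all values are admissible unless $s_j(K)\ge c\log^2N$ for some $j\in I_0$. By (5·6) this has probability $o(N^{-9})$. Summing only over admissible values therefore changes $\chi(\xi,\zeta)$ by $o(N^{-9})$.

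For admissible configurations $\beta(K)\le N^7$. Build up $K$ from $K[L_0]$ by inserting its values on $J_k\cup L_k$, for $k=1,\ldots,q$. By (5·2), resetting the indicators to the left of $L_{k-1}$ changes the $k$th increment of $\psi$ by at most $CN^{14}\rho^l$. Hence, uniformly,

$$\pi(K)=e^{o(N^{-9})}\,\pi(K[L_0])\prod_{k=1}^q\frac{\pi(K[L_{k-1}\cup J_k\cup L_k])}{\pi(K[L_{k-1}])}.$$

Summing the $k$th factor over admissible values on $J_k$ gives a positive matrix $T_k$, indexed by the configurations on $L_{k-1}$ and $L_k$. Up to factors $e^{o(N^{-9})}$, the four required probabilities are thus entries of a product $UT_2\cdots T_{q-1}V$ of positive matrices.

For $2\le k\le q-1$, the configurations entering $T_k$ have $\beta\le\log N$. Row factors do not affect cross-ratios, so (5·9) gives $\Delta(T_k)\le C\log\log N$. By (5·8),

$$\Delta(UT_2\cdots T_{q-1}V)\le C(\log\log N)\{1-(\log N)^{-C}\}^{q-3}=o(N^{-9}).\qquad\square$$

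### 5·4. *Proof of Theorem* 2·2

For a set $J$ of indices, let

$$E_J(\mu):=D(\mu\|\pi)-D(\mu_{-J}\|\pi_{-J}),$$

where $-J$ indicates the marginal outside $J$. This increases with $J$. It is the $\mu$-average of the relative entropy between the conditional distributions on $J$, so inequalities for these conditional distributions can be averaged. If $\Pi_i$ denotes the update of $K_i$, then

$$E_i(\mu)=D(\mu\|\mu\Pi_i)=D(\mu\|\pi)-D(\mu\Pi_i\|\pi).$$

LEMMA 5·4. *For $\pi=p(K\mid Y,\theta)$, every $\mu$, and $i\ne j$,*

$$E_{\{i,j\}}(\mu)\le(1+C\rho^{|i-j|/4})\{E_i(\mu)+E_j(\mu)\},\tag{5·10}$$

$$D(\mu\|\pi)\le C\sum_{i=1}^nE_i(\mu).\tag{5·11}$$

*Proof.* Take $\mathscr I=\{i,j\}$. By (5·2) and (5·7), Lemma A1·1 applies with $\kappa=C\rho^{|i-j|/4}$ once $|i-j|$ exceeds a constant. Lemma A1·2 covers the remaining pairs. This proves (5·10).

For (5·11) we use the recursion over overlapping blocks of Cesi (2001) and Dai Pra, Paganoni & Posta (2002). Let $A_N$ be the least constant such that $E_{\mathscr I}\le A_N\sum_{i\in\mathscr I}E_i$ for all intervals of length at most $N$, all $\mu$, and all models and data satisfying our hypotheses with the given constants. It is finite by Lemma A1·2.

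Split an interval of large length $N$ as in Lemma 5·3. That lemma and (5·7) allow $\kappa=N^{-2}$ in Lemma A1·1. If $|I_1|,|I_2|\ge N/4$, it follows that

$$E_{\mathscr I}\le(1+124N^{-2})A_{\lfloor3N/4\rfloor}\Big(\sum_{i\in\mathscr I}E_i+\sum_{i\in I_0}E_i\Big).$$

There are $\lfloor N^{1/2}/4\rfloor$ disjoint choices of $I_0$. Averaging over them shows that the constant for this interval is at most $(1+CN^{-1/2})A_{\lfloor3N/4\rfloor}$. The product of these factors over geometrically increasing $N$ converges, so $A_N$ is bounded. □

We now follow the conditional entropies through a sweep. Blanca & Rafid (2026) use the fact that most updates commute; here (5·10) takes its place. Let $\mu_0=\mu$, $\mu_j=\mu_{j-1}\Pi_j$ and $d_j=E_j(\mu_{j-1})$, so that

$$\sum_jd_j=D(\mu\|\pi)-D(\mu S\|\pi).$$

Write the factor in (5·10) as $1+\epsilon_{|i-j|}$. Updating $K_j$ leaves the marginal outside $\{i,j\}$ unchanged. Hence, for $j>i$,

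$$E_i(\mu_j)\le E_{\{i,j\}}(\mu_j)=E_{\{i,j\}}(\mu_{j-1})-d_j\le(1+\epsilon_{j-i})E_i(\mu_{j-1})+\epsilon_{j-i}d_j .$$

Since $E_i(\mu_i)=0$ and $\sum_k\epsilon_k\le C$, this gives $E_i(\mu_n)\le C\sum_{j>i}\epsilon_{j-i}d_j$. By (5·11),

$$D(\mu S\|\pi)\le C\{D(\mu\|\pi)-D(\mu S\|\pi)\},$$

which is (2·2).

A chain started at $K$ has initial relative entropy $-\log\pi(K)$. This is at most $C(n+|z|^2)$ by (5·1), and at most $n\log(1/\delta)$ for $K=*$ by (5·3). Pinsker's inequality completes the proof. □

### 5·5. *Proof of Proposition* 4·1(i)

We use canonical paths (Jerrum & Sinclair, 1989). Let $\Lambda$ stand for any factor $e^{C(1+R^2)}$. Join $K$ to $K'$ by changing the indicators from left to right. By Lemma 5·2(i), exchanging the first $i$ entries of $K$ and $K'$ alters $\pi(K)\pi(K')$ by a factor at most $\Lambda$, and all full conditional probabilities are at least $1/\Lambda$. The exchange is a bijection on pairs. Applying the Cauchy–Schwarz inequality along the paths therefore gives, in $L^2(\pi)$,

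$$\operatorname{var}(f)=\tfrac12\sum_{K,K'}\pi(K)\pi(K')\{f(K)-f(K')\}^2\le n\Lambda\sum_i\|f-\Pi_if\|^2 .$$

The $\Pi_i$ are orthogonal projections. With $f_0=f$ and $f_i=\Pi_if_{i-1}$,

$$\|f-\Pi_if\|^2\le\|f-f_i\|^2\le n\sum_j\|f_{j-1}-f_j\|^2=n(\|f\|^2-\|f_n\|^2).$$

A sweep thus multiplies the variance of a density by at most $1-1/(n^3\Lambda)$. The initial variance is at most $\Lambda^n$, and the result follows. □

## APPENDIX 1

### *Two entropy inequalities*

We repeatedly use the Hellinger bound $\sum\pi(f^{1/2}-1)^2\le D(\mu\|\pi)$, where $f=\mu/\pi$. The first lemma allows cross-ratios to be large at improbable points.

LEMMA A1·1. *Let $\pi$ be a positive distribution on the configurations of a disjoint union $I_1\cup I_0\cup I_2$, where $I_0$ may be empty. Let $T$ be its marginal on $I_1\cup I_2$, regarded as a matrix with $\nu$ entries. Let $\pi_k$ be the marginal on $I_k$, and $a_k=-\log\pi_k$. Suppose that $0<\kappa\le1/250$, $\kappa\log\nu\le1$, and*

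$$|\chi(\xi,\zeta)|\le\tfrac18\kappa^4\{1+a_1(\xi)+a_2(\zeta)\}$$

*for all $\xi,\zeta$. Then, for every $\mu$,*

$$D(\mu\|\pi)\le(1+124\kappa)\{E_{I_1\cup I_0}(\mu)+E_{I_0\cup I_2}(\mu)\}.$$

*Proof.* Put $r=T/(\pi_1\pi_2)$. With $(\xi',\zeta')$ distributed as $T$,

$$1/r(\xi,\zeta)=E\exp\{\chi(\xi,\zeta')+\chi(\xi',\zeta)-\chi(\xi,\zeta)-\chi(\xi',\zeta')\}.$$

The exponent has absolute value at most

$$\tfrac14\kappa^4\{2+a_1(\xi)+a_2(\zeta)-2\log T(\xi',\zeta')\}.$$

Jensen's inequality gives $E(T^{-\kappa^4/2})\le\nu^{\kappa^4/2}\le e^{\kappa^3/2}$, and hence also $E(T^{\kappa^4/2})\ge e^{-\kappa^3/2}$. Therefore $|\log r|\le\kappa^3(1+a_1+a_2)$. Using $|r-1|\le|\log r|e^{|\log r|}$ and $1+a\le e^{\kappa a}/\kappa$, we obtain

$$|r-1|\le2\kappa\,\pi_1^{-2\kappa}\pi_2^{-2\kappa}.$$

Let $\mu_k$ be the marginal of $\mu$ on $I_k$, and let $\nu_k$ be the number of configurations there. Put $f_k=\mu_k/\pi_k$, $\phi_k=f_k^{1-2\kappa}$ and $D_k=D(\mu_k\|\pi_k)$. By the mean value theorem,

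$$|\phi_k-1|\le2|f_k^{1/2}-1|\max(1,f_k)^{1/2-2\kappa}.$$

The Cauchy–Schwarz and Hölder inequalities now give

$$\sum\pi_k^{1-2\kappa}|\phi_k-1|\le2D_k^{1/2}\Big\{\sum\max(\pi_k,\mu_k)^{1-4\kappa}\Big\}^{1/2}\le(8D_k)^{1/2}\nu_k^{2\kappa}.$$

The rows and columns of $\pi_1\pi_2(r-1)$ sum to zero, and $\sum\pi_k\phi_k\le1$. Hence

$$\sum T\phi_1\phi_2\le1+\sum\pi_1\pi_2(r-1)(\phi_1-1)(\phi_2-1)\le1+16e^2\kappa(D_1D_2)^{1/2}\le1+60\kappa(D_1+D_2).$$

By the variational inequality for relative entropy,

$$D(\mu\|\pi)\ge\sum\mu\log(\phi_1\phi_2)-\log\sum T\phi_1\phi_2\ge(1-62\kappa)(D_1+D_2).$$

The two conditional entropies in the statement sum to $2D(\mu\|\pi)-D_1-D_2$. As $62\kappa\le\frac14$, the result follows. □

LEMMA A1·2. *In the setting of § 5·2, under Condition* A *or* B,

$$D(\mu\|\pi)\le C_N\sum_{i\in\mathscr I}E_i(\mu),$$

*where $C_N$ depends only on $N$ and the quantities determining $C$.*

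*Proof.* Let $f=\mu/\pi$, $f_i=\Pi_if$, $\mathscr E=\sum_iE_i(\mu)$ and $\mathscr H=\sum\pi(f^{1/2}-1)^2$. By (5·3) and the Hellinger bound,

$$\sum_K\pi(K)\{f(K)^{1/2}-f(K^i)^{1/2}\}^2\le C\sum\pi(f^{1/2}-f_i^{1/2})^2\le CE_i(\mu).$$

Join $K$ to $*$ by resetting its indicators in order. By (5·3), every point on this path has probability at least $\delta^N\pi(K)$. Thus

$$\mathscr H\le2\operatorname{var}_\pi(f^{1/2})\le2\sum_K\pi(K)\{f(K)^{1/2}-f(*)^{1/2}\}^2\le C_N\mathscr E.\tag{A1·1}$$

By (5·2), resetting $K_i$ on this path increases $\psi$ by at most $s_i(K)+C\{1+\beta(K)^2\}$. Since $\pi(*)\ge\delta^N$, (5·4) gives a constant $C_1\ge1$ such that

$$-\log\pi(K)\le C_1N\{1+\max_is_i(K)\}.\tag{A1·2}$$

Write $D(\mu\|\pi)=\sum\pi\Phi(f)$, where $\Phi(t)=t\log t-t+1\ge0$, and put $a=1/(4C_1N)$. The terms with $\log f\le2/a$ sum to at most $C_N\mathscr H$.

Consider a remaining $K$, and let $u=\log f(K)$. Its term is at most $\mu(K)u$. Since $u\le-\log\pi(K)$, (A1·2) gives an $i$ with $s_i(K)\ge2au$. If $f_i(K)\le e^{-au}f(K)$, then

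$$E_i(\mu)=\sum\pi f_i\Phi(f/f_i)\ge\mu(K)(au-1)\ge\tfrac12a\mu(K)u.$$

Otherwise, let $U$ be the set of configurations agreeing with $K$ outside $i$. Then

$$\mu(U)=\pi(K)e^{s_i(K)}f_i(K)\ge\mu(K)e^{au},\qquad \mu(U)/\pi(U)=f_i(K)\ge4 .$$

Therefore $\mathscr H\ge\{\mu(U)^{1/2}-\pi(U)^{1/2}\}^2\ge\frac14a\mu(K)u$.

In both cases (A1·1) gives $\mu(K)u\le C_N\mathscr E$. There are at most $|\mathscr S|^N$ such terms. □

## APPENDIX 2

### *Proofs of Theorems* 2·1 *and* 2·3

Given $Y$, $G$ and $K$, the variances are independent. Step (iv) followed by step (i) is therefore a draw from $p(\theta\mid Y,G,K)$. Recorded after step (i), $(K,\theta)$ is a Markov chain that makes a sweep, draws $G$, and redraws $\theta$. Its distance from its posterior bounds that of the output at the end of the same iteration, so it suffices to study this chain.

For each $K$, centre $Y$ and $G$ at their common mean, and diagonalise the covariance matrices of $G$ and $Y-G$ simultaneously. By Assumption 3 this gives independent pairs $(\tilde y_j,\tilde g_j)$ with

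$$\operatorname{var}(\tilde g_j)=\tau^2d_j,\qquad \operatorname{var}(\tilde y_j-\tilde g_j)=\sigma^2(1-d_j),\qquad 0\le d_j\le1 .$$

The transformation does not involve $\theta$. Given $Y$, $K$ and $\theta$, independently over $j$,

$$\tilde g_j\sim N\{q_j\tilde y_j,\ \sigma^2(1-d_j)q_j\},\qquad q_j=\frac{\tau^2d_j}{\tau^2d_j+\sigma^2(1-d_j)}.\tag{A2·1}$$

*Proof of Theorem* 2·1. In this proof, constants may depend on the whole model and the data. A sweep has the same possible transitions as Sampling Scheme K, so irreducibility of that scheme is necessary.

For sufficiency we use small powers of the variances in a drift function, as do Román & Hobert (2012) for mixed models. Let $r$ be the number of positive $d_j$, and let $Z=\sum_{d_j>0}\tilde g_j^2/d_j$. If the prior for $\tau^2$ has shape $a$ and scale $b$, the new value is $(2b+Z)/\chi^2_{2a+r}$. By (A2·1), $Z^{1/2}$ is stochastically at most $C+\tau\chi_r$. Hence, for small $p>0$,

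$$E(\tau_{\rm new}^{2p})\le C+\tau^{2p}\,\frac{\Gamma(r/2+p)\Gamma(a+r/2-p)}{\Gamma(r/2)\Gamma(a+r/2)},\qquad E(\tau_{\rm new}^{-2})\le C,$$

where the gamma ratio is replaced by zero if $r=0$. For $r>0$ the ratio equals one at $p=0$, and its derivative there is negative because the digamma function increases. It is therefore below one for some small $p$ and all $r\le n$. The same argument applies to $\sigma^2$. Thus

$$V=1+\sigma^{2p}+\tau^{2p}+\sigma^{-2}+\tau^{-2}$$

satisfies $E(V_{\rm new})\le\lambda V+C$, with $\lambda<1$.

Let $\theta$ range over any compact rectangle. The transition probabilities of a sweep are then at least a constant multiple of those of Sampling Scheme K. The sums of squares in the variance updates are bounded with probability at least $\frac12$, so the new $\theta$ has density bounded below on the rectangle. Sampling Scheme K is irreducible with positive diagonal, so all sufficiently high powers of its matrix are positive.

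Consequently the chain is irreducible and aperiodic, and every sublevel set of $V$ is small. With the drift inequality, this implies that the distance after $t$ steps is at most $CV\lambda_1^t$ for some $\lambda_1<1$ (Meyn & Tweedie, 1993, Theorem 15.0.1). Finally, $V$ has finite expectation after the first use of step (i). □

LEMMA A2·1. *Under the assumptions of Theorem* 2·3, *let $\nu_\theta=p(K,G\mid Y,\theta)$. For $\theta,\theta'\in\Theta$,*

$$D(\nu_\theta\|\nu_{\theta'})\le Cn|\theta-\theta'|^2.$$

*Proof.* Put $\theta_s=\theta+s(\theta'-\theta)$ and $\epsilon=|\theta-\theta'|$. By (5·1),

$$\ell_s(K):=\frac d{ds}\log p(Y\mid K,\theta_s)=-\tfrac12\operatorname{tr}(P_K\dot\Omega_K)+\tfrac12w_K'\dot\Omega_Kw_K .$$

Here $\dot\Omega_K$ is block diagonal with norm at most $C\epsilon$, and its $i$th block depends only on $K_i$.

Let $r_i=\sum_j\rho^{|i-j|}|z_{(j)}|$, where $z_{(j)}$ is the part of $z$ at time $j$. The part of $w_K$ at time $i$ has length at most $Cr_i$. Changing $K_i$ alters the part at time $j$ by at most $C\rho^{|i-j|}r_i$, and the $j$th diagonal block of $P_K$ by at most $C\rho^{|i-j|}$. It therefore alters $\ell_s$ by at most

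$$C\epsilon\Big(1+\sum_j\rho^{|i-j|}r_j^2\Big).$$

By Young's inequality, the squares of these bounds sum to at most $C\epsilon^2(n+\sum z_j^4)\le Cn\epsilon^2$.

Expanding (5·11) to second order about $\mu=\pi$ gives

$$\operatorname{var}(f)\le C\sum_iE\{\operatorname{var}(f\mid K_j,j\ne i)\}.$$

Hence $\operatorname{var}(\ell_s\mid Y,\theta_u)\le Cn\epsilon^2$ for $s,u\in[0,1]$. The sum of the two relative entropies between $p(K\mid Y,\theta)$ and $p(K\mid Y,\theta')$ is

$$\int_0^1\!\!\int_0^1\operatorname{cov}(\ell_s,\ell_u\mid Y,\theta_u)\,du\,ds\le Cn\epsilon^2 .$$

It remains to compare the distributions (A2·1) for fixed $K$. If $d_j$ is zero or one, they coincide. Otherwise their variances are of order $d_j(1-d_j)$, their log variances differ by at most $C\epsilon$, and their values of $q_j$ differ by at most $C\epsilon d_j(1-d_j)$. The total relative entropy is thus at most $C\epsilon^2\sum(1+\tilde y_j^2)$. Finally, $\sum\tilde y_j^2$ is $Q(K)$ evaluated at $\theta=(1,1)$, which is at most $C|z|^2\le Cn$. □

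*Proof of Theorem* 2·3. Expectations and norms now refer to the joint posterior. One transition maps a density $f(K,\theta)$ successively to its image $g$ under the sweep, to $h=E(g\mid K,G)$, and to $f^+=E(h\mid K,\theta)$. These linear maps preserve means and are contractions in $L^2$ and $L^\infty$.

Put $\mathscr D=\|f\|^2-\|f^+\|^2$, $\bar f=E(f\mid\theta)=E(g\mid\theta)$ and $B=B_M$. Expanding (2·2) to second order gives $\operatorname{var}(g\mid\theta)\le(1-c)\operatorname{var}(f\mid\theta)$ on $B$. Hence

$$E\{1_B\operatorname{var}(g\mid\theta)\}\le E\{1_B\operatorname{var}(f\mid\theta)\}\le C\mathscr D.\tag{A2·2}$$

Let $\theta'$ be a conditionally independent copy of $\theta$ given $(K,G)$. Then

$$E\{g(K,\theta)-g(K,\theta')\}^2=2(\|g\|^2-\|h\|^2)\le2\mathscr D.$$

With (A2·2), this gives

$$E\big[1_B(\theta)1_B(\theta')\{\bar f(\theta)-\bar f(\theta')\}^2\big]\le C\mathscr D.\tag{A2·3}$$

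Let $\nu=p(K,G\mid Y)$ and $p_\theta=d\nu_\theta/d\nu$. On $B\times B$, the density of $(\theta,\theta')$ relative to the product of its marginals is

$$\int p_\theta p_{\theta'}\,d\nu\ge\Big\{\int(p_\theta p_{\theta'})^{1/2}d\nu\Big\}^2\ge e^{-D(\nu_\theta\|\nu_{\theta'})}\ge e^{-CM^2},$$

by Jensen's inequality and Lemma A2·1. Thus (A2·3) also holds for independent $\theta$ and $\theta'$, with a constant $C_M$. Since $\operatorname{var}(f)=E\{\operatorname{var}(f\mid\theta)\}+\operatorname{var}(\bar f)$, we obtain

$$\operatorname{var}(f)\le C_M\mathscr D+2L^2\eta(M)\qquad(0\le f\le L).$$

This is a weak Poincaré inequality, in the terminology of Röckner & Wang (2001). As $\mathscr D=\operatorname{var}(f)-\operatorname{var}(f^+)$, the image $f_t$ of such an $f$ after $t$ transitions satisfies

$$\operatorname{var}(f_t)\le L^2\{e^{-c_Mt}+2\eta(M)\}.\tag{A2·4}$$

By Theorem 2·2, at a cost of $1/n$ in distance we may suppose that the warm-up produces $(K,G)\sim\nu_{\hat\theta}$. The measure $\nu$ is at least one half of a mixture of the $\nu_\theta$ over $B_{M_0}$. Convexity and Lemma A2·1 therefore give

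$$D(\nu_{\hat\theta}\|\nu)\le\log2+CM_0^2 .$$

Drawing $\theta$ and discarding $G$ cannot increase relative entropy. The resulting density $f_0$ of $(K,\theta)$ thus has $E(f_0\log f_0)\le C$, so $f_01(f_0>L)$ has mass at most $C/\log L$. Applying (A2·4) to $f_01(f_0\le L)$ gives (2·3). □
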